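# Near-Optimal Communication Complexity of Escaping Saddle Points in Nonconvex Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the number of communication rounds needed to find an $\varepsilon$-second-order optimal point of a distributed finite sum with bounded Hessian heterogeneity. The characterization holds for every local computation budget. The previous bound, due to Murata and Suzuki, scales as $\varepsilon^{-2}$. Our first-order algorithm has a bound that is never larger, scales as $\varepsilon^{-7/4}$ at high accuracy, and still tends to $\widetilde O(1)$ as the heterogeneity vanishes and the budget grows. We match every term with a lower bound for arbitrary randomized algorithms in polynomial dimension. The same construction closes, up to logarithms, a gap of $n^{1/4}$ for non-distributed finite sums with individually smooth components.

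## 1 Introduction

In distributed training, exchanging a model often costs much more than computing a stochastic gradient. Local methods therefore let the workers compute for a long time between exchanges. Their benefit depends on how similar the local objectives are.

For nonconvex problems, a useful measure of similarity is the Hessian heterogeneity $\zeta$. SCAFFOLD [1] exploits it for quadratic objectives, and BVR-L-SGD [2] does so for general smooth objectives. Both guarantee only a small gradient.

Murata and Suzuki [3] showed that a perturbed variant, BVR-L-PSGD, visits an $\varepsilon$-second-order optimal point within

$$
\widetilde O\left(1+\frac{n}{\mathcal BP}+\frac{\Delta}{\varepsilon^2}\Big(\zeta+\frac{L}{\sqrt{\mathcal B}}+\frac{\sqrt nL}{\mathcal BP}\Big)\right)\tag{1}
$$

rounds. Here $n$ is the number of samples, $P$ the number of workers, $\mathcal B$ the local computation budget, $L$ the smoothness and $\Delta$ the initial gap. Their theorem assumes $\rho$-Lipschitz Hessians, under which non-distributed methods achieve the faster rate $\varepsilon^{-7/4}$ [4, 5].

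**Open question.** *Can acceleration and small heterogeneity be exploited together under a limited budget, and what is the smallest possible number of rounds?*

### Main Contributions

Let $b:=\min\{\mathcal B,n/P\}$ and define

$$
\Phi(a):=\min\left\{\frac{a}{\varepsilon^2},\ \frac{a^{1/2}\rho^{1/4}}{\varepsilon^{7/4}}\right\},\qquad
\mathcal E:=\Phi(\zeta)+\frac b{\mathcal B}\Phi\Big(\frac L{\sqrt b}\Big)+\frac n{\mathcal BP}\Phi\Big(\frac L{\sqrt n}\Big).
$$

We prove that, up to logarithmic factors, the optimal number of rounds is

$$
\mathcal R:=1+\frac n{\mathcal BP}+\Delta\,\mathcal E.\tag{2}
$$

**Upper bound (Theorem 4.4).** Our algorithm, BVR-L-TR, uses $\widetilde O(\mathcal R)$ rounds. Bounding $\Phi(a)$ by $a/\varepsilon^2$ and $b$ by $\mathcal B$ recovers (1). Each term with $a>\sqrt{\rho\varepsilon}$ improves by the factor $(a^2/(\rho\varepsilon))^{1/4}$. For $\mathcal B>n/P$, the middle term also decays as $1/\mathcal B$ instead of $1/\sqrt{\mathcal B}$. Unlike [3], we need no bounded-gradient assumption or minimum budget, and the guarantee concerns the returned point.

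**Lower bound (Theorem 5.2).** Every randomized algorithm needs $\widetilde\Omega(\mathcal R)$ rounds, even to make the gradient small.

| Result | Communication rounds | Guarantee |
|---|---|---|
| BVR-L-SGD [2] | (1) | 1st-order |
| BVR-L-PSGD [3] | (1) | 2nd-order, some iterate |
| **BVR-L-TR (this paper)** | $\widetilde O(\mathcal R)$ | 2nd-order, output |
| **Lower bound (this paper)** | $\widetilde\Omega(\mathcal R)$ | already for 1st-order |

### Related Work

**Local methods.** FLEDGE [6] gives second-order guarantees with client sampling and retains the term $\zeta/\varepsilon^2$. Patel et al. [7] prove lower bounds for zero-respecting algorithms in an online model without Hessian Lipschitzness. Their bounds leave a gap between $L/\mathcal B$ and $L/\sqrt{\mathcal B}$. In convex optimization, square-root dependence on the heterogeneity is known to be necessary [8] and attainable [9, 10].

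**Second-order guarantee.** Our outer loop is related to FastCubic [4] and to its combinations with recursive gradient estimators [11]. The closest non-distributed result is by Q. Zhou [12], who obtains the optimal complexity $\widetilde\Theta(n+n\Delta\Phi(L/\sqrt n))$ under averaged smoothness. Under individual smoothness, which is the setting of [3] and of this paper, that work leaves a gap of up to $n^{1/4}$ at high accuracy. Corollary 5.3 closes it up to logarithms.

**Lower bounds.** D. Zhou [13] proved the deterministic $\varepsilon^{-7/4}$ lower bound using a chain of blocks, and Zhang et al. [14] extended it to randomized algorithms. We use their architecture of quadratic blocks joined by nonlinear gates, and a scheduled truncation as in [14]. Peng et al. [15] hide a signal of size $n^{-1/2}$ in individually smooth components to obtain a $\sqrt n\,\varepsilon^{-2}$ bound. Recursions between information and overlap appear in the work of Simchowitz et al. [16]. Our new ingredient is a chain of random rotations masked by cancelling noise, analysed for many workers querying in parallel.

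## 2 Problem Definition and Assumptions

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, and $\Pi_S$ is the orthogonal projection onto $S$. For a random vector, $\|X\|_2:=(\mathbb E\|X\|^2)^{1/2}$. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $C$ is a sufficiently large universal constant. The notation $\widetilde O$ hides polylogarithmic factors in the problem parameters, the dimension $d$ and the inverse failure probability.

**Definition 2.1.** A point $x$ is *$\varepsilon$-second-order optimal* if $\|\nabla f(x)\|\le\varepsilon$ and $\nabla^2f(x)\succeq-\sqrt{\rho\varepsilon}\,I$.

### 2.1 Problem Settings

**Objective function.** Worker $p$ holds $m:=n/P$ samples $z$, and $f_p$ is the average of their losses $\ell(\cdot,z):\mathbb R^d\to\mathbb R$. We minimize $f:=P^{-1}\sum_pf_p$, starting from $x_0=0$. The problem parameters are known.

**Communication settings.** In one round, each worker adaptively evaluates at most $\mathcal B\in\mathbb N$ gradients of its own losses. One $d$-dimensional vector is then aggregated or broadcast.

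**Evaluation criteria.** We count rounds. The *duration* of a procedure is its number of communications plus $W/\mathcal B$. Here $W$ sums the busiest worker's gradient count over the intervals between communications. By splitting long intervals, a procedure of duration $\tau$ runs in at most $\tau+1$ rounds. Hence enforcing the busiest worker's budget only on average changes the complexity by at most a constant factor.

### 2.2 Theoretical Assumptions

**Assumption 1.** $\|\nabla^2f_p(x)-\nabla^2f_{p'}(x)\|\le\zeta$ for all $x,p,p'$.

**Assumption 2.** Every $\nabla\ell(\cdot,z)$ is $L$-Lipschitz.

**Assumption 3.** The function $f$ has a minimizer $x_*$, and $f(x_0)-f(x_*)\le\Delta$.

**Assumption 4.** Every $\nabla^2\ell(\cdot,z)$ is $\rho$-Lipschitz.

We may take $\zeta\le2L$. Throughout, we work in the usual accuracy range $\varepsilon\le (L^2/\rho)\wedge(\rho\Delta^2)^{1/3}$.

Replacing $\ell(x,z)$ by $\sqrt\rho\,\varepsilon^{-3/2}\ell(\sqrt{\varepsilon/\rho}\,x,z)$ leaves $\mathcal R$ unchanged and gives

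$$
\varepsilon=\rho=1,\qquad L\ge1,\qquad\Delta\ge1,\qquad\Phi(a)=a\wedge\sqrt a .
$$

**The algorithm, propositions and proofs use these units.**

## 3 Main Ideas and Proposed Algorithm

Worker 1 runs a trust-region method with $O(\Delta)$ steps of length $1/4$. We must give each step an amortized duration of $\widetilde O(\mathcal E)$, which may be much less than one round. Set

$$
c:=10^{-3},\quad T:=\lfloor400\Delta\rfloor+1,\quad \iota:=\log\frac{2ndL\Delta}q,\quad \bar\zeta:=\zeta+\mathbf 1_{\mathcal B<m}\frac L{\sqrt{\mathcal B}},
$$

where $q\in(0,1)$ is the failure probability. Since $\Phi$ is subadditive, $\Phi(\bar\zeta)\le\mathcal E$.

### 3.1 BVR Estimator along Long Steps

We use the bias-variance reduced estimator of [2], adding a local refresh. Let $T_0:=\lceil\sqrt b/L\rceil$ and $T_1:=T\wedge\lceil c/\zeta\rceil$, with $c/0=\infty$. If $\mathcal B<m$, replace $T_1$ by $T_1\wedge T_0$. Then put $T_2:=T_1\lceil\sqrt n/(LT_1)\rceil$.

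Let $t'\le t$ be the latest multiple of $T_1$. Define $v_t$ by the first applicable rule below. All samples are drawn uniformly with replacement.

- **(G1)** If $T_2\mid t$, set $v_t=\nabla f(x_t)$.
- **(G2)** If $T_1\mid t$, each worker draws $\lceil C\iota T_1T_2L^2/P\rceil$ samples. Add the average of $\nabla\ell(x_t,z)-\nabla\ell(x_{t-T_1},z)$ to $v_{t-T_1}$.
- **(G3)** If $T_0\mid t-t'$, set $v_t=v_{t'}+\nabla f_1(x_t)-\nabla f_1(x_{t'})$.
- **(G4)** Otherwise worker 1 draws $\lceil C\iota T_0L^2\rceil$ samples. Add the average of $\nabla\ell(x_t,z)-\nabla\ell(x_{t-1},z)$ to $v_{t-1}$.

### 3.2 Local and Global Curvature Models

At $x_t$ we use a model $H$ that is an average of sample Hessians. It is accessed only through products with vectors, which we compute from gradient differences.

**Local model ($\bar\zeta\le c/2$).** If $m\le L^2$, take $H=\nabla^2f_1(x_t)$. Otherwise average over $\lceil C\iota L^2\rceil$ samples of worker 1.

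**Global model ($\bar\zeta>c/2$).** If $n\le L^2$, take $H=\nabla^2f(x_t)$. Otherwise average over $\lceil C\iota L^2/P\rceil$ samples from each worker. Worker 1 also keeps a preconditioner $\widehat H$. This is $\nabla^2f_1(x_t)$ if $\mathcal B\ge m$, and an average over $\mathcal B$ local samples otherwise.

Shift-and-invert iteration [17] reduces each step to linear systems in $H+\sigma I$. We solve them by combining proximal acceleration [18] with local preconditioning [9]. The inner minibatch iteration is accelerated too, so the term $\Phi(\zeta)$ does not depend on the cost of a full gradient.

### 3.3 Concrete Procedures

**Algorithm 1: Bias-Variance Reduced Local Trust Region (BVR-L-TR).** For $t=0,\dots,T-1$:

1. Compute $v_t$ and draw the model $H$.
2. For $\sigma=2^{\lceil\log_2(2L)\rceil},\dots,4,2$:
   - Approximately apply $\sigma(H+\sigma I)^{-1}$ a total of $\lceil C\iota\rceil$ times to a uniformly random unit vector. Normalize the result to obtain $u$.
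   - Estimate $u^\top Hu$ within error $c$. If the estimate is at most $-1/5$, choose the sign of $u$ so that $\langle v_t,u\rangle\le0$, set $x_{t+1}=x_t+u/4$, and move to the next $t$.
3. Compute $w\approx-(H+I)^{-1}v_t$. If $\|w\|\le1/4$, return $x_t+w$. Otherwise set $x_{t+1}=x_t+w/(4\|w\|)$.

If no point has been returned, return $x_0$. The linear solvers run for prescribed numbers of steps, given in Appendix A.

## 4 Convergence Analysis

Assumptions 1–4 hold throughout this section. The proofs are in Appendix A.

### 4.1 Tracking the Global Gradient

**Proposition 4.1.** With probability at least $1-q/2$, every computed $v_t$ satisfies $\|v_t-\nabla f(x_t)\|\le c$. Computing all the $v_t$ has duration $\widetilde O(\mathcal R)$.

### 4.2 Escaping Saddle Points

**Proposition 4.2.** Apart from computing $v_t$, an iteration has duration $\widetilde O(\mathcal E)$. Given any past with $\|v_t\|\le1+\sqrt{2L\Delta}$, the following hold with probability at least $1-q/(2T)$:

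1. $\|H-\nabla^2f(x_t)\|\le c$.
2. If Step 3 is reached, then $H\succeq-I/2$ and $\|(H+I)w+v_t\|\le c$.

### 4.3 Finding Second-Order Stationary Points

**Proposition 4.3 (Descent Lemma).** Suppose that $\|v_t-\nabla f(x_t)\|\le c$ and both conclusions of Proposition 4.2 hold. Then iteration $t$ either returns a second-order optimal point or decreases $f$ by at least $1/400$.

**Theorem 4.4 (Upper Bound).** For every budget $\mathcal B\ge1$, Algorithm 1 uses $\widetilde O(\mathcal R)$ rounds and returns an $\varepsilon$-second-order optimal point with probability at least $1-q$.

*Remark (Communication complexity).* For sufficiently large $\mathcal B$, the bound in the original units is

$$
\widetilde O\Big(1+\Delta\min\big\{\zeta\varepsilon^{-2},\ \zeta^{1/2}\rho^{1/4}\varepsilon^{-7/4}\big\}\Big).
$$

There is no additive term of order $\varepsilon^{-3/2}$, so it tends to $\widetilde O(1)$ as $\zeta\to0$.

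## 5 Optimality of the Rate

The lower bounds allow stronger algorithms. A query may return the value, the gradient and one Hessian-vector product of a loss. Messages may have any size, and the workers may share randomness. Put $\Xi:=2n\mathcal BL\Delta/\varepsilon^2$. The proofs are in Appendix B.

One statement gives all three terms of $\mathcal E$. Consider at most $n$ functions, called *pieces*, with average $f$. Partition them into *classes* of size at least two, and separately into *threads*. An algorithm proceeds in *phases* subject to these rules:

- Each thread adaptively queries its own pieces. It knows all earlier phases, but not the other threads' answers in the current phase.
- In each phase, a thread touches at most $s$ pieces and at most half of any class.
- A phase contains at most $n\mathcal B$ queries.

**Proposition 5.1.** Let $\Delta\ge C$, $0<a\le L$ and $d\ge\Xi^C$. Consider all families of pieces with $a\sqrt s$-Lipschitz gradients and $1$-Lipschitz Hessians that satisfy Assumption 3. If an algorithm with $R'\ge1$ phases finds $\|\nabla f(x)\|\le1$ with probability at least $2/3$ on each family, then

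$$
R'=\Omega\big(\Delta\Phi(a)/\log^2\Xi\big).
$$

If each class lies within one thread, this remains true for families in which every class has average $f$.

**Theorem 5.2 (Lower Bound).** Let $P\ge2$, $n/P\ge2$, $\Delta\ge C\varepsilon^{3/2}/\sqrt\rho$ and $d\ge\Xi^C$. Suppose that a randomized $R$-round algorithm finds $\|\nabla f(x)\|\le\varepsilon$ with probability at least $2/3$ on every instance satisfying Assumptions 1–4. Then $R=\Omega(\mathcal R/\log^2\Xi)$.

**Corollary 5.3.** On one machine, let $n\ge2$, $\varepsilon\le L^2/(n\rho)$ and $\Delta\ge C\varepsilon^{3/2}/\sqrt\rho$. Under Assumptions 2–4, the same task requires $\widetilde\Omega(n^{3/4}L^{1/2}\rho^{1/4}\Delta\varepsilon^{-7/4})$ component queries, in polynomial dimension.

## 6 Conclusion

Up to logarithmic factors, (2) is the communication complexity of both first-order and second-order optimality under Assumptions 1–4. The optimal logarithmic factors remain open. Our hard instances have unbounded gradients, so the lower bound is not asserted for the bounded-gradient subclass considered in [3]. The upper bound applies to that subclass as well. We assume exact real arithmetic and do not study the precision needed for gradient differences.

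## A Proofs of the Upper Bound

### A.1 Concentration Inequalities

We use two published inequalities.

- Vector martingale differences with $\|X_i\|\le c_i$ satisfy $\mathbb P(\|\sum X_i\|\ge t)\le2\exp(-t^2/(2\sum c_i^2))$ [19].
- Independent centered symmetric $d\times d$ matrices with $\|X_i\|\le2L$ satisfy $\mathbb P(\|s^{-1}\sum_{i=1}^sX_i\|\ge t)\le2d\exp(-st^2/(32L^2))$ [20].

### A.2 Linear Solvers

A *$\delta$-solver* for $A\succ0$ takes $g$ and uses fresh randomness to return $w$ with $\|w-A^{-1}g\|_2\le\delta\|A^{-1}g\|$. In this subsection, $\widetilde O$ also hides logarithms of $1/\delta$ and of the ratios of the spectral bounds.

**Lemma A.1.** Let $\kappa\ge1$, $\kappa^{-2}M\preceq A\preceq M$ and $M\succeq\beta I\succ0$. Suppose that a noisy product returns $Ay+\xi$, where, given the past,

$$
\mathbb E\xi=0,\qquad\mathbb E\|\xi\|^2\le\nu^2\|y\|^2,\qquad\nu^2\le10^{-4}\beta^2\kappa^{-3}.
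$$

Then there is a $\delta$-solver for $A$ using $\widetilde O(1)$ exact products, $\widetilde O(\kappa)$ noisy products and $\widetilde O(\kappa)$ calls to a $\delta_M$-solver for $M$, where $\delta_M:=\beta/(56\kappa^2\|M\|)$.

*Proof.* Put $\omega=(\kappa-1)/(\kappa+1)$ and $w_{-1}=w_0=0$. Run Nesterov's iteration

$$
y_j=w_j+\omega(w_j-w_{j-1}),\qquad w_{j+1}=y_j-\mathrm{Solve}_M(Ay_j+\xi_j-g).
$$

Let $e_j=M^{1/2}(w_j-A^{-1}g)$ and $G=I-M^{-1/2}AM^{-1/2}$. Then

$$
e_{j+1}=G\big((1+\omega)e_j-\omega e_{j-1}\big)-M^{-1/2}\xi_j+\eta_j,
$$

where $\eta_j$ comes from the error of the inner solver.

*The noiseless recursion.* Let the matrices $K_j$ solve it with $K_{-1}=0$ and $K_0=I$. Each eigenvalue $\gamma$ of $G$ lies in $[0,1-\kappa^{-2}]$. The roots of $z^2-\gamma(1+\omega)z+\gamma\omega$ are therefore conjugate, with modulus $\sqrt{\gamma\omega}\le1-1/\kappa$. Hence

$$
\|K_j\|\le(j+1)(1-1/\kappa)^j,\qquad\sum_j\|K_j\|\le\kappa^2,\qquad\sum_j\|K_j\|^2\le2\kappa^3.
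$$

The noiseless error is $\bar e_j=(K_j-\omega GK_{j-1})e_0$. Thus $\|\bar e_J\|\le\|e_0\|/4$ for some $J=O(\kappa\log(2\kappa))$.

We also have $\|\bar e_j\|\le\|e_0\|$ for every $j$. Indeed, consider one eigencoordinate and put $D_j=\bar e_j-\bar e_{j-1}$. The recursion reads $(1-\gamma)\bar e_{j+1}+\gamma D_{j+1}=\gamma\omega D_j$. Multiplying by $D_{j+1}$ shows that $(1-\gamma)\bar e_j^2+\gamma D_j^2$ is nonincreasing, and $D_0=0$.

*The perturbations.* We have

$$
e_j-\bar e_j=\sum_{i<j}K_{j-1-i}(\eta_i-M^{-1/2}\xi_i).
$$

Assume inductively that $\|e_i\|_2\le2\|e_0\|$ for $i<j$. Then $\|M^{1/2}(y_i-A^{-1}g)\|_2\le6\|e_0\|$ and $\|M^{1/2}y_i\|_2\le7\|e_0\|$. It follows that

$$
\|M^{-1/2}\xi_i\|_2\le\frac{7\nu}\beta\|e_0\|,\qquad\|\eta_i\|_2\le7\delta_M\sqrt{\|M\|/\beta}\,\|e_0\|.
$$

The $\xi_i$ are martingale differences, so they contribute at most $7(\nu/\beta)\sqrt{2\kappa^3}\,\|e_0\|\le\|e_0\|/8$. By the triangle inequality, the $\eta_i$ contribute at most $\|e_0\|/8$. This closes the induction and gives $\|e_J\|_2\le\|e_0\|/2$.

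Restarting on the exact residual $O(1+\log(\|M\|/(\beta\delta)))$ times proves the lemma. ∎

**Lemma A.2.** Let $H$ be an average of $s$ symmetric matrices of norm at most $L$, held by one worker or divided equally among all workers. Suppose that

$$
A:=H+\sigma I\succeq\alpha I\succ0,\qquad\|\widehat H-H\|\le\beta,\qquad\beta\ge\alpha.
$$

Then $M:=\widehat H+(\sigma+3\beta)I\succeq\beta I$. There is a $\delta$-solver for $A$ using $\widetilde O(\sqrt{\beta/\alpha})$ solves with $M$ and as many batches of products. The batches have total size $\widetilde O(s+s^{3/4}\sqrt{L/\alpha})$, plus at most one product per participating worker per batch.

*Proof.* Put $\lambda=(\alpha\vee L/\sqrt s)\wedge\beta$ and $A'=A+\lambda I$. Apply Lemma A.1 to the pair $(A,A')$, using exact products and $\kappa_1^2=2\lambda/\alpha$.

Since $\beta I\preceq M-A'\preceq4\beta I$, we can solve systems in $A'$ by applying Lemma A.1 to $(A',M)$ with $\kappa_2^2=5\beta/\lambda$. If $\lambda=\beta$, use exact products. Otherwise $\lambda\ge L/\sqrt s$. In that case sample at least $Cs/\kappa_2$ matrices independently, with equal numbers from the participating workers. This gives

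$$
\nu^2\le\frac{L^2\kappa_2}{Cs}\le\frac{\lambda^2\kappa_2}C=\frac{25\beta^2}{C\kappa_2^3},
$$

as required. In both cases, a solve with $A'$ uses $\widetilde O(s)$ products before rounding. Finally, $\kappa_1\kappa_2=O(\sqrt{\beta/\alpha})$ and $\kappa_1s=O(s+s^{3/4}\sqrt{L/\alpha})$. ∎

Taking $\widehat H=0$ and $\beta=L\vee\alpha$ makes $M$ scalar. A single worker can thus solve its system without communication using

$$
\widetilde O\big(s+s^{3/4}\sqrt{L/\alpha}\big)\tag{3}
$$

products. This special case is known [4, 17].

**Gradient differences.** For $y\ne0$, replace $\nabla^2\ell(x,z)y$ by $(\nabla\ell(x+hy,z)-\nabla\ell(x,z))/h$, where $h=\theta/\|y\|$ and $\theta\le1$. The error is at most $\theta\|y\|/2$.

For fixed sample indices, each solver is a linear recursion in matrices of norm at most $L$. Its length and coefficients depend only on known parameters. Its output therefore changes by at most $C'\theta\|g\|$, with $C'$ computable from those parameters. A sufficiently small $\theta$ turns a $\delta/2$-solver into a $\delta$-solver, at two gradients per product. The same device estimates $u^\top Hu$ within error $c$.

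### A.3 Proof of Proposition 4.1

**Accuracy.** The error $v_t-\nabla f(x_t)$ has three parts:

- the sampling errors of (G2) since the last use of (G1);
- the sampling errors of (G4) since the last use of any other rule;
- the bias $(\nabla f_1-\nabla f)(x_t)-(\nabla f_1-\nabla f)(x_{t'})$.

Every step has length $1/4$, so the bias has norm at most $\zeta(T_1-1)/4\le c/4$.

The first part contains at most $T_2/T_1$ batches of size $n_1\ge C\iota T_1T_2L^2$. Each sample contributes a martingale difference of norm at most $LT_1/n_1$. The second part contains at most $T_0$ batches of size $n_0\ge C\iota T_0L^2$, with differences of norm at most $L/n_0$. In both cases the squared bounds sum to at most $1/(C\iota)$. By Section A.1 and a union bound, both parts have norm at most $c/4$ for all $t$, with probability at least $1-q/2$.

**Duration.** There are $O(1+T/T_1)=O(1+T\Phi(\bar\zeta))$ communications. Using $1\wedge a\le\Phi(a)$, the gradient counts per worker are as follows.

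- (G1) costs at most $m+Tm/T_2\le m+Tm\Phi(L/\sqrt n)$.
- (G2) occurs only if $T_2>T_1$, which implies $L<\sqrt n$ and $T_2\le2\sqrt n/L$. It costs $\widetilde O(T/T_1+Tm\Phi(L/\sqrt n))$.
- (G3) occurs only if $b=m$. It costs $O(Tb/T_0)=O(Tb\Phi(L/\sqrt b))$.
- (G4) occurs only if $T_0\ge2$, which implies $L<\sqrt b$ and $T_0\le2\sqrt b/L$. It costs $\widetilde O(Tb\Phi(L/\sqrt b))$.

Dividing these counts by $\mathcal B$ and summing proves the claim. ∎

### A.4 Proof of Proposition 4.2

An iteration involves $\widetilde O(1)$ random events, and we give each a failure probability $q'=q/\widetilde O(T)$. By Markov's inequality, a $\delta\sqrt{q'}$-solver has relative error at most $\delta$ with probability at least $1-q'$.

**The model.** Section A.1 gives $\|H-\nabla^2f(x_t)\|\le c$ for both models. For the global model it also gives $\|\widehat H-H\|\le\beta:=1+C\sqrt\iota\,\bar\zeta$.

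**The curvature search.** We show by induction that $H\succeq-(\sigma/2)I$ whenever shift $\sigma$ is reached. This holds initially because $\|H\|\le L$. Under this invariant, $G:=\sigma(H+\sigma I)^{-1}$ is positive definite and $\|G\|\le2$.

Suppose that $\lambda_{\min}(H)<-\sigma/4$. The top eigenvalue of $G$ then exceeds $4/3$. Eigenvalues of $H$ above $-\sigma/6$ correspond to eigenvalues of $G$ below $6/5$. With probability at least $1-q'$, the starting vector $u_0$ has a component of size at least $q'/\sqrt d$ along the top eigenvector.

After $J=\lceil C\iota\rceil$ steps, the vector $\bar u=G^Ju_0/\|G^Ju_0\|$ has squared mass at most $d(0.81)^J/q'^2\le1/(16L)$ on eigenvalues of $H$ above $-\sigma/6$. Since $\sigma\ge2$,

$$
\bar u^\top H\bar u\le-\tfrac13\cdot\tfrac{15}{16}+\tfrac1{16}=-\tfrac14.
$$

Relative solver errors $\delta$ change $G^Ju_0$ by at most $2^J((1+\delta)^J-1)$, whereas $\|G^Ju_0\|\ge q'/\sqrt d$. A choice with $\log(1/\delta)=O(\iota)$ therefore gives $u^\top Hu\le-1/4+c$, and the test accepts $u$.

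Hence, if the test does not accept, $H\succeq-(\sigma/4)I$, which is the invariant for the next shift. At Step 3 we obtain $H\succeq-I/2$. The residual there is at most $2(L+1)\delta\|v_t\|\le c$, again with $\log(1/\delta)=O(\iota)$.

**Duration.** There are $\widetilde O(1)$ solves, all run with $\alpha=1/2$. For every $j\ge1$,

$$
s=j\wedge L^2\quad\Longrightarrow\quad s+s^{3/4}\sqrt L\le2j\,\Phi(L/\sqrt j).\tag{4}
$$

The local model has $\widetilde O(b\wedge L^2)$ terms, because $\mathcal B<m$ and $\bar\zeta\le c/2$ together imply $L^2\le\mathcal B$. By (3) and (4), its duration is $\widetilde O((b/\mathcal B)\Phi(L/\sqrt b))$.

For the global model, use Lemma A.2, with worker 1 solving systems in $M\succeq\beta I$ by (3). Each batch takes one broadcast and one aggregation. With $s=\widetilde O(P\vee(n\wedge L^2))$, the duration is

$$
\widetilde O\left(\sqrt\beta+\frac{b\sqrt\beta+b^{3/4}\sqrt L}{\mathcal B}+\frac{s+s^{3/4}\sqrt L}{\mathcal BP}\right).
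$$

Since $\bar\zeta>c/2$, we have $1\le\sqrt\beta=\widetilde O(\Phi(\bar\zeta))$. Also $b\le\mathcal B$ and $b^{3/4}\sqrt L\le b+b\Phi(L/\sqrt b)$. The last term is $\widetilde O(1)$ if $L^2<P$, and is bounded using (4) with $j=n$ otherwise. The total is $\widetilde O(\mathcal E)$. ∎

### A.5 Proofs of Proposition 4.3 and Theorem 4.4

For a unit vector $u$, Assumption 4 gives

$$
f(x_t+u/4)-f(x_t)\le\tfrac14\langle\nabla f(x_t),u\rangle+\tfrac1{32}u^\top\nabla^2f(x_t)u+\tfrac1{384}.
$$

For a move in Step 2, this is at most $c/4+(-1/5+2c)/32+1/384<-1/400$.

For a move in Step 3, put $u=w/\|w\|$ and $\theta=u^\top(H+I)u\ge0$. Then $\langle\nabla f(x_t),u\rangle\le-\theta/4+2c$ and $u^\top\nabla^2f(x_t)u\le\theta-1+c$. The change in $f$ is at most $-1/32+c+1/384<-1/400$.

If Step 3 returns, then

$$
\|\nabla f(x_t+w)\|\le\|v_t+Hw\|+2c+\tfrac1{32}\le\tfrac14+3c+\tfrac1{32}<1,
$$

and $\nabla^2f(x_t+w)\succeq-(1/2+c+1/4)I\succeq-I$. This proves Proposition 4.3.

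As long as the events of Propositions 4.1 and 4.2 hold, $f(x_t)\le f(x_0)$, and so $\|v_t\|\le c+\sqrt{2L\Delta}$. The probability of a first failure is therefore at most $q$. Without a failure, the algorithm returns in Step 3, since $T$ moves would decrease $f$ by more than $\Delta$. The total duration is $\widetilde O(\mathcal R+T\mathcal E)=\widetilde O(\mathcal R)$. This proves Theorem 4.4. ∎

## B Proofs of the Lower Bound

Auxiliary symbols in this appendix are unrelated to those in Appendix A.

### B.1 Miscellaneous Results

We use the following standard facts.

- An $N\times N$ matrix with independent $\mathcal N(0,1/N)$ entries has norm at most $3$ with probability at least $1-e^{-N/2}$.
- After adaptive products with independent Haar and Gaussian matrices and their transposes, the matrices remain conditionally independent. A Haar matrix is uniform subject to the observed products. If a Gaussian matrix $W$ has been observed from both sides on $S$, then $\Pi_{S^\perp}W\Pi_{S^\perp}$ is still an isotropic Gaussian with the same variance.
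- The Donsker–Varadhan inequality states that $\mathbb E_{\mathbb P}X\le\mathrm{KL}(\mathbb P\|\mathbb P')+\log\mathbb E_{\mathbb P'}e^X$.
- If $w$ is a uniform unit vector in an $N'$-dimensional subspace and $\dim S\le D$, then $\mathbb E\exp(N'\|\Pi_Sw\|^2/4)\le2^{D/2}$. This follows from the chi-square moment generating function and Jensen's inequality over the radius of a Gaussian vector.

**Lemma B.1.** Let $Y$ be the transcript of finitely many adaptive linear measurements of $\theta+\Gamma g$, where $g$ is standard Gaussian. Suppose that for every transcript $y$ there is a vector $g_y$ such that $\Gamma g_y$ and $\theta-\theta'$ agree on all measurements in $y$. Then

$$
\mathrm{KL}(\mathbb P_\theta^Y\|\mathbb P_{\theta'}^Y)\le\tfrac12\mathbb E_\theta\|g_Y\|^2.
$$

*Proof.* By Gram–Schmidt, we may assume that the measurement vectors $a_t$ have mutually orthogonal images $\Gamma^\top a_t$, each of norm zero or one. Note that $\langle a_t,\theta-\theta'\rangle=\langle\Gamma^\top a_t,g_Y\rangle$.

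If the norm is zero, the outcome is the same under both laws. Otherwise it is conditionally Gaussian with unit variance. The chain rule gives the divergence $\frac12\mathbb E_\theta\sum_t\langle\Gamma^\top a_t,g_Y\rangle^2$, and Bessel's inequality finishes the proof. ∎

### B.2 The Hard Instance

Let $\lambda=\lceil C\log\Xi\rceil$, $N=2^\lambda$, $k=\lambda J$ and $K=K_0k$. The integers $J,M$ are chosen in Section B.4, and $K_0$ is a large universal constant.

The variable has $M$ blocks. Block $j$ consists of $3k$ *sites* $x_{j,i}\in\mathbb R^N$, for $-k<i\le2k$. Edge $i$ joins sites $i-1$ and $i$. Define

$$
x_j^{\rm in}=\sqrt{3/k}\sum_{i\le0}x_{j,i},\qquad x_j^{\rm out}=\sqrt{3/k}\sum_{i>k}x_{j,i}.
$$

Draw independent uniform unit vectors $v_{j,0}$. For $1\le i\le k$, draw independent Haar orthogonal matrices $U_{j,i}$ and set $v_{j,i}=U_{j,i}v_{j,i-1}$. On these edges, piece $z$ sees

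$$
U_{j,i,z}:=U_{j,i}+\nu\big(W_{j,i,z}-(1-\delta)\overline W_{j,i,z}\big),\qquad\nu:=14\sqrt s.
$$

The matrices $W_{j,i,z}$ have independent $\mathcal N(0,1/N)$ entries, and the bar denotes the average over the class of $z$. Take $\delta=0$ if every class lies within one thread, and $\delta=1/(\nu K^4)$ otherwise. On all other edges, $U_{j,i,z}=I$.

Fix two smooth functions:

- $\varphi:\mathbb R\to[0,5]$ satisfies $0\le\varphi'\le1$, with $\varphi'=1$ on $[-1,2]$ and $\varphi'=0$ outside $[-2,3]$.
- $\chi:\mathbb R\to[0,1]$ is nonincreasing, equals $1$ on $(-\infty,1/16]$ and equals $0$ on $[1/4,\infty)$.

Define the *gates* $\gamma_0=1$ and $\gamma_j(x)=\chi(\|x_j^{\rm out}-v_{j,k}\|^2)$, and put

$$
\begin{aligned}
F_z(x):={}&\frac12\|x\|^2+\frac{K^2}2\sum_j\sum_{\text{edges }i}\Big(\|x_{j,i}\|^2+\|x_{j,i-1}\|^2-2\langle x_{j,i},U_{j,i,z}x_{j,i-1}\rangle\Big)\\
&-\sum_{j=1}^M\gamma_{j-1}(x)\,\varphi\big(\langle v_{j,0},x_j^{\rm in}\rangle\big).
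\end{aligned}
$$

Call the terms of the last sum *links*, and let $F$ be the average of the $F_z$. If $\delta=0$, every class has average $F$.

**Lemma B.2.** Suppose that all $\|W_{j,i,z}\|\le3$.

1. Each $F_z$ has an $O(\sqrt s\,k^2)$-Lipschitz gradient and an $O(1)$-Lipschitz Hessian.
2. The function $F$ has a minimizer, and $F(0)-\min F\le5M$.
3. For a universal $c_0>0$, the inequality $\|\nabla F(x)\|\le c_0$ implies $\gamma_M(x)=1$.

*Proof.* Different links use disjoint sites. Each has second and third derivatives of norm $O(1)$, since the gates have bounded support in $x_j^{\rm out}$ and the maps $x\mapsto x_j^{\rm in},x_j^{\rm out}$ have norm $\sqrt3$. Together with $\|U_{j,i,z}\|\le1+6\nu$, this proves (1).

Fix a block and rotate its sites so that all $U_{j,i}$ become $I$. Then $v_{j,k}=v_{j,0}=:v$. The quadratic part of $F$ on this block has Hessian

$$
\mathcal A=(I+K^2\mathcal L)\otimes I+E,\qquad\|E\|\le6K^{-2},
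$$

where $\mathcal L$ is the Laplacian of a path on $3k$ vertices. Hence $\mathcal A\succeq I/2$. Each link lies in $[0,5]$, which proves (2).

The nonzero eigenvalues of $\mathcal L$ are at least $4/(3k)^2$. With $\mathbf u=\mathbf 1/\sqrt{3k}$, we therefore have $\|\mathcal A^{-1}-\mathbf u\mathbf u^\top\otimes I\|=O(K_0^{-2})$. Let $\mathbf a,\mathbf b$ be the coefficient vectors defining $x_j^{\rm in},x_j^{\rm out}$. They satisfy $\langle\mathbf a,\mathbf u\rangle=\langle\mathbf b,\mathbf u\rangle=1$. The block gradient is

$$
\nabla_jF=\mathcal Ax_j-\mathbf a\otimes\alpha v-\mathbf b\otimes\beta(v-x_j^{\rm out}),
$$

where $\alpha=\gamma_{j-1}\varphi'(\langle v,x_j^{\rm in}\rangle)\in[0,1]$. The last term comes from differentiating $\gamma_j$, so $\beta\ge0$ and $\|\beta(v-x_j^{\rm out})\|=O(1)$.

Suppose that $\|\nabla F\|\le c_0$. Applying $\mathcal A^{-1}$ shows that both $x_j^{\rm in}$ and $x_j^{\rm out}$ lie within $O(c_0+K_0^{-2})$ of $\alpha v+\beta(v-x_j^{\rm out})$. Choose the constants so that this distance is at most $1/4$. Then

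$$
\Big\|x_j^{\rm out}-\frac{\alpha+\beta}{1+\beta}v\Big\|\le\frac14,\qquad\|x_j^{\rm in}-x_j^{\rm out}\|\le\frac12.
$$

Thus $\langle v,x_j^{\rm in}\rangle\in[-3/4,7/4]$, and so $\alpha=\gamma_{j-1}$. If $\gamma_{j-1}=1$, the first inequality gives $\gamma_j=1$. Induction on $j$ proves (3). ∎

### B.3 One Phase Crosses Only Logarithmically Many Edges

Consider $MJ$ phases, divided into $M$ periods of $J$ phases. In the *truncated run*, queries in period $j$ are answered with links $j+1,\dots,M$ deleted. We extend the algorithm arbitrarily, within the phase rules, to transcripts that no valid instance produces.

A query consists of a point and a direction, so it contains at most $6kM$ site vectors. Put $D:=6kM(k+1)\cdot n\mathcal BMJ$ and assume that $D\le N/2$.

**Lemma B.3.** In the truncated run, let $S$ be the span of all site vectors queried up to the end of period $j$. Then

$$
\mathbb E\|\Pi_Sv_{j,k}\|^2=O(J^2nK^8D/N).
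$$

*Proof.* Drop the index $j$. Let $S^r$ be the span of all site vectors queried up to the end of phase $r$ of this period, including earlier periods. Define

$$
V_k^r=S^r,\qquad V_{i-1}^r=S^r+U_i^\top V_i^r,\qquad A_r=\big\|\Pi_{V^r_{r\lambda}}v_{r\lambda}\big\|_2.
$$

These subspaces have dimension at most $D$. The vector $v_0$ is independent of the matrices and does not affect earlier periods, so $A_0^2\le D/N$. It suffices to prove

$$
A_{r+1}\le A_r+O\big(\sqrt{nK^8D/N}\big).\tag{5}
$$

**Removing the earlier information.** Put $i_0=r\lambda$. Write $v_{i_0}=\Pi_{V_{i_0}^r}v_{i_0}+\vartheta w_{i_0}$, where $0\le\vartheta\le1$ and $w_{i_0}\perp V_{i_0}^r$ is a unit vector. If $\vartheta=0$, choose $w_{i_0}$ by a fixed rule. Define $w_i=U_iw_{i-1}$ for $i>i_0$. Then $w_i\perp V_i^r$, and with $i_1=i_0+\lambda$,

$$
A_{r+1}\le A_r+\big\|\Pi_{V_{i_1}^{r+1}}w_{i_1}\big\|_2.\tag{6}
$$

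Fix $i\in(i_0,i_1]$. Let $\mathcal G$ consist of:

- the algorithm's random seed and all independent draws except $U_i$ and $(W_{i,z})_z$;
- the past queries, and the products of $U_i$, all $W_{i,z}$ and their transposes with $S^r$;
- the restriction of $U_i^\top$ to $V_i^r$.

The truncation removes the only link containing $v_k$. Thus $\mathcal G$ is obtained by adaptive matrix-vector queries to edge $i$. It determines the past transcript, $V_{i-1}^r$ and $w_{i-1}$.

Given $\mathcal G$, the matrix $U_i$ is uniform subject to its restriction to $V_{i-1}^r$. Hence $w_i$ is a uniform unit vector in $\mathcal H:=U_i(V_{i-1}^r)^\perp$, which has dimension at least $N/2$. The compressions of the $W_{i,z}$ to $(S^r)^\perp$ are fresh independent Gaussians.

**Changing one rotation.** Draw an independent uniform unit vector $w'\in\mathcal H$, and set

$$
e=\frac{w_i-w'}{\|w_i-w'\|},\qquad U'=(I-2ee^\top)U_i,\qquad E=U_i-U'=2ee^\top U_i.
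$$

Given $\mathcal G,w_i,w'$, the matrix $U'$ is uniform among the admissible matrices mapping $w_{i-1}$ to $w'$. Therefore $U'$ is independent of $w_i$ given $\mathcal G$. Moreover, both $e$ and $U_i^\top e$ are orthogonal to $S^r$.

Let $Y$ record the products with $U_{i,z}$ and $U_{i,z}^\top$ needed to answer the queries of phase $r+1$, either for one thread or for all threads. Let $\mathcal K$ be the expected divergence between the law of $Y$ and its law with $U_i$ replaced by $U'$, conditional on $\mathcal G,U_i,w'$. After the replacement, $Y$ is independent of $w_i$ given $\mathcal G$. By the last two facts in Section B.1, every subspace $V$ of dimension at most $D$ determined by $(\mathcal G,Y)$ satisfies

$$
\mathbb E\|\Pi_Vw_i\|^2\le\frac8N(\mathcal K+D).\tag{7}
$$

**Bounding one thread.** Let $S_\tau$ be the span of $S^r$ and the new site vectors queried by thread $\tau$. Put

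$$
\phi_i=\mathbb E\|\Pi_{S_\tau}w_i\|^2,\qquad h_\tau=E-\Pi_{S_\tau^\perp}E\,\Pi_{S_\tau^\perp}.
$$

The matrix $h_\tau$ agrees with $E$ on all measurements of this thread, and vanishes on $S^r$ from both sides. Also,

$$
\|h_\tau\|_F^2\le4\|\Pi_{S_\tau}e\|^2+4\|\Pi_{S_\tau}U_i^\top e\|^2.
$$

By Chebyshev's inequality, $\|w_i-w'\|\ge1$ except with probability $O(1/N)$. In the actual run, $w'$ is independent of $(U_i,S_\tau)$ given $\mathcal G$. Since $U_i^\top w_i=w_{i-1}$, it follows that

$$
\mathbb E\|h_\tau\|_F^2\le8(\phi_i+\phi_{i-1})+O(D/N).\tag{8}
$$

We now apply Lemma B.1. Shift $W_{i,z}$ by $h_\tau/\nu$ for each piece touched by the thread. In a class with $t$ touched and $t'\ge t$ untouched pieces, shift each untouched piece by $-(t/t')h_\tau/\nu$. The class averages do not change, so this reproduces the effect of $E$ on every measurement of the thread.

In standard Gaussian coordinates, the shift has squared norm at most $2sN\|h_\tau\|_F^2/\nu^2$. Thus $\mathcal K\le(N/196)\mathbb E\|h_\tau\|_F^2$. Combining (7) and (8) gives

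$$
\phi_i\le\tfrac13(\phi_i+\phi_{i-1})+O(D/N).
$$

Consequently $\phi_i\le2^{-(i-i_0)}+O(D/N)$. Since $2^{-\lambda}=1/N$, at $i=i_1$ every thread satisfies

$$
\mathbb E\|h_\tau\|_F^2=O(D/N).\tag{9}
$$

**Combining the threads.** Take $i=i_1$, and let $Y$ record all threads. Each piece $z$ is measured only by its own thread $\tau(z)$.

If $\delta=0$, the shifts constructed above act on disjoint classes, so we can add them. If $\delta>0$, the linear map from $(W_{i,z})_z$ to $(U_{i,z}-U_i)_z$ has smallest singular value $\nu\delta=K^{-4}$. We can then produce the shifts $(h_{\tau(z)})_z$ by inverting this map. In both cases, Lemma B.1 and (9) give

$$
\mathcal K=O\Big(NK^8\sum_z\mathbb E\|h_{\tau(z)}\|_F^2\Big)=O(nK^8D).
$$

The subspace $V_{i_1}^{r+1}$ depends only on the queries and on later edges, so it is determined by $(\mathcal G,Y)$. Now (7) and (6) give (5). ∎

### B.4 Proof of Proposition 5.1

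Use the pieces $(\omega/c_0)F_z(x/\omega)$. By Lemma B.2, for a universal $C_1\ge1$, their gradient and Hessian Lipschitz constants are at most $C_1\sqrt s\,k^2/\omega$ and $C_1/\omega^2$. The initial gap is at most $C_1\omega M$. Choose

$$
J=\lceil\sqrt a/\lambda\rceil,\qquad\omega=C_1k^2/a,\qquad M=\lfloor\Delta/(C_1\omega)\rfloor.
$$

Since $\sqrt a\le k\le\sqrt a+\lambda$, the instance is admissible whenever all $\|W_{j,i,z}\|\le3$.

If $M=0$, then $\Delta<2C_1^2(1+\lambda^2/a)$. For $\Delta\ge4C_1^2$ this implies $\Delta\Phi(a)\le\Delta a<4C_1^2\lambda^2$, and the claim follows from $R'\ge1$.

Now suppose that $M\ge1$ and $R'<MJ$. Treat the output as a query in one additional phase. The quantities $M,J,K,D$ are bounded by fixed polynomials in $\Xi$ and $\lambda$. A large enough constant in $\lambda$ therefore ensures $D\le N/2$. By Lemma B.3, Markov's inequality and a union bound, it also ensures that the following hold together with probability at least $1/2$:

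- All $\|W_{j,i,z}\|\le3$.
- For every $j$, the projection of $v_{j,k}$ onto the site vectors queried through period $j$ of the truncated run has norm at most $1/2$.

On this event, every query through period $j$ has $\|x_j^{\rm out}-v_{j,k}\|\ge\sqrt3/2$, so $\gamma_j$ vanishes near it. Each deleted link therefore vanishes near every query at which it was deleted. By induction over the queries, the truncated and true runs coincide.

In particular, the output has $\gamma_M=0$, and Lemma B.2 gives $\|\nabla f\|>1$. Some admissible instance thus has failure probability at least $1/2$, a contradiction. We conclude that

$$
R'\ge MJ\ge\frac{\Delta a}{2C_1^2k\lambda}\ge\frac{\Delta\Phi(a)}{4C_1^2\lambda^2}.
$$

The dimension is $3kMN=\Xi^{O(1)}$. Larger dimensions follow by adding unused coordinates. ∎

### B.5 Proofs of Theorem 5.2 and Corollary 5.3

We bound each term of $\mathcal R$ separately.

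**The term $1+m/\mathcal B$.** On worker $p$, take

$$
\ell(x,z)=\tfrac12\|x\|^2-(2\varsigma+\xi_z-\bar\xi_p)x_1.
$$

Here $\varsigma\in\{-1,1\}$, the $\xi_z$ are independent $\mathcal N(0,\sigma^2)$ variables, and $\bar\xi_p$ is their average on worker $p$. All the $f_p$ coincide, the gap is $2$, and any point with $\|\nabla f\|\le1$ reveals $\varsigma$.

If $R\mathcal B<m$, every worker leaves a sample untouched. A change of sign can be reproduced by shifting the touched $\xi_z$ by $4$ and compensating on one untouched sample per worker. Lemma B.1 bounds the divergence by $O(Pm^2/\sigma^2)$. Letting $\sigma\to\infty$, Pinsker's inequality rules out success probability $2/3$ for both signs. Hence $R\ge\lceil m/\mathcal B\rceil$.

**The term $\Delta\Phi(\zeta)$.** Assume that $\zeta>0$. Give each worker one piece, used for all of its samples. Let all pieces form one class, let each worker be a thread, and let each round be a phase. Apply Proposition 5.1 with $s=1$ and $a=\zeta/2$. All Hessians have norm at most $\zeta/2\le L$, so Assumptions 1–4 hold. Thus $R=\Omega(\Delta\Phi(\zeta)/\log^2\Xi)$.

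For the other two terms, the pieces are the $n$ samples and the classes are the workers. We take $a=L/\sqrt s$. The last sentence of Proposition 5.1 gives $f_p=f$, so Assumption 1 holds for every $\zeta\ge0$.

**The term $(b/\mathcal B)\Delta\Phi(L/\sqrt b)$.** Let each worker be a thread, and put $s=\mathcal B\wedge\lfloor m/2\rfloor\in[b/3,b]$. Split each round into $\lceil\mathcal B/s\rceil$ phases of at most $s$ queries per worker. Then $R'\le6R\mathcal B/b$, and Proposition 5.1 gives the bound.

**The term $(m/\mathcal B)\Delta\Phi(L/\sqrt n)$.** Let all workers form one thread, and put $s=P\lfloor m/2\rfloor\le n$. Arrange each worker's queries in $R\mathcal B$ time slots, and let a phase consist of $\lfloor m/2\rfloor$ consecutive slots. Since $R\mathcal B\ge m$, we have $R'\le4R\mathcal B/m$. Proposition 5.1 again gives the bound.

The largest of these four terms is at least $\mathcal R/4$, which proves Theorem 5.2.

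For Corollary 5.3, suppose that an algorithm makes $Q$ queries. The first argument above, with $P=1$, gives $Q\ge n$. Apply Proposition 5.1 with one class, one thread, $\mathcal B=1$, $s=\lfloor n/2\rfloor$ and $a=L/\sqrt s$. Phases of $s$ consecutive queries give $R'\le4Q/n$, so $Q=\widetilde\Omega(n\Delta\Phi(L/\sqrt n))$. For $\varepsilon\le L^2/(n\rho)$, this is the stated bound. ∎
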